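# Multivariate sensitivity analysis: a common set of influential inputs for all linear combinations of the outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a multivariate response model with independent input factors and square-integrable outputs. Suppose that each linear combination of the outputs can be predicted from $k$ inputs, which may change with the combination, within a mean square tolerance given by a positive definite quadratic form. We prove that a single set of $4k$ inputs then predicts every combination within four times that tolerance, whatever the numbers of inputs and outputs. First, we determine the worst-case loss when $m\ge k$ common inputs are kept: it equals $[(m+1)/(m+1-k)]^2$ up to absolute constants. For $m=k$ it is at most $(k+1)^2$, and over additive models it is exactly $1/\sin^2(\pi/(2k+2))$. Second, we obtain the $4k$ inputs from a convex program in the total-effect covariance matrices. No ranking by a permutation-invariant norm of the inputs' own matrices has such a guarantee. Third, given the tolerance and a bound on fourth moments, we estimate the new ranking from model runs with an explicit error bound.

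*Keywords:* Factor fixing, Generalized sensitivity indices, Loewner ordering, Multivariate sensitivity analysis, Plank theorems.

## 1. Introduction

Dynamic and spatial simulators return many outputs, and their users look at different summaries of them: a value at one date, a regional average, a contrast between two periods. A main purpose of sensitivity analysis is to decide which inputs can be fixed. The decision is usually made once, so it should be safe for all these summaries.

For a single response, the error caused by fixing a group of inputs is measured by its total effect ([1; 2]). Multivariate sensitivity analysis either treats a few summaries separately ([3]) or aggregates the outputs into generalized sensitivity indices (GSIs) ([4; 5]). Gradient-based reduction also optimizes an aggregated error ([6; 7]). A small aggregate does not protect each summary.

Lamboni [8] proposed to compare inputs through the Loewner ordering of their total-effect covariance matrices, which amounts to comparing them for all linear summaries at once. When the matrices are not comparable, that paper uses the Frobenius, spectral or $l_p$ norms. It notes that the resulting rankings can differ, and it leaves the choice of $p$ open. A more basic question lies behind this choice. *If every summary has few influential inputs, must there be a few inputs that serve all summaries?* Pooling the $k$ inputs selected for each of $N$ outputs may take $Nk$ inputs, and it ignores all other summaries.

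We show that for independent inputs the answer is yes, with bounds that depend on neither dimension. First, we find the optimal trade-off, up to absolute constants, between the number of common inputs and the error. Second, we give a ranking that finds a good common set, and we show that the norms of [8] cannot do so. Third, we estimate this ranking under a fourth moment assumption.

The closest results that we know come from other fields. Litvak and Tikhomirov [9, Proposition 7.1] showed that the best $2k$ fixed coordinates of a centered Gaussian vector have at most 20 times the mean square error of its $k$ largest coordinates. They also noted a gap of order $k^2$ when the numbers of coordinates are equal. These are average-case statements without interactions, and Theorem 3 builds on their argument. For one Boolean output, Blais et al. [10] relaxed the selection of $k$ inputs by submodular minimization.

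Linear models with $k+1$ inputs correspond to centered planks of equal width in Bang's theorem [11], and to equal zones in the theorem of Jiang and Polyanskii [12]. Theorems 1 and 2 extend these cases. Their proofs draw on Bang's maximization argument and on the polynomial method of Ortega-Moreno [13] and Zhao [14].

Section 2 defines the two errors to be compared, and Section 3 compares them. Section 4 introduces the ranking, and Section 5 estimates it. Section 6 gives the test functions behind the lower bounds, and Section 7 concludes.

### Notation and preliminary

The model $\mathbf f(\mathbf X)\in\mathbb R^N$ has inputs $\mathbf X=(X_1,\dots,X_d)$. For $u\subseteq\{1,\dots,d\}$, we write $\mathbf X=(\mathbf X_u,\mathbf X_{\sim u})$. Two assumptions are always in force:

- (A1) the inputs are independent;
- (A2) the outputs have finite second moments.

We write $|\cdot|$ for cardinality and for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $A\preceq A'$ when $A'-A$ is positive semi-definite. The letter $g$ denotes a standard normal variable, and $1\le k\le m$ are integers.

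## 2. Multivariate Hoeffding decomposition and factor fixing

Under A1 and A2, $\mathbf f=\mathbb E\mathbf f+\sum_{v\neq\emptyset}\mathbf f_v(\mathbf X_v)$ with uncorrelated terms. Moreover, $\mathbb E[\mathbf f_v\mid\mathbf X_u]$ equals $\mathbf f_v$ if $v\subseteq u$ and $0$ otherwise ([15]). Put $D_v=\mathrm{Cov}(\mathbf f_v)$. The output, first-order and total-effect covariance matrices are ([8])

$$\Sigma=\sum_vD_v,\qquad \Sigma_u=\sum_{v\subseteq u}D_v,\qquad \Sigma_u^{tot}=\sum_{v\cap u\ne\emptyset}D_v .$$

The model is *additive* if $D_v=0$ for $|v|\ge2$. When only the inputs in $u$ are kept, the unexplained covariance is

$$R_u=\Sigma^{tot}_{\sim u}=\Sigma-\Sigma_u=\sum_{v\not\subseteq u}D_v. \tag{2.1}$$

Indeed, $a^TR_ua$ is the least mean square error in predicting $a^T\mathbf f(\mathbf X)$ from $\mathbf X_u$. Fixing $\mathbf X_{\sim u}$ at a random draw gives twice this error ([2]).

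Errors are measured against a positive definite *tolerance matrix* $B$. For instance, $B=I$ gives absolute errors, and $B=\Sigma$ (if invertible) gives fractions of variance. Let $\lambda_B(A)=\max_{a\ne0}a^TAa/a^TBa$.

**Definition 1.** *The separate error and the common error are*

$$\varepsilon_k^{sep}=\max_{a\ne0}\ \min_{|u|\le k}\ \frac{a^TR_ua}{a^TBa},\qquad \varepsilon_m^{com}=\min_{|u|\le m}\ \max_{a\ne0}\ \frac{a^TR_ua}{a^TBa}. \tag{2.2}$$

In the first quantity, each summary chooses its own inputs. The second is the least $\varepsilon$ such that one set of at most $m$ inputs satisfies $R_u\preceq\varepsilon B$. Clearly $\varepsilon_k^{sep}\le\varepsilon_k^{com}$, and our subject is the converse.

**Remark 1.** Checking only the $N$ original outputs is not enough. For $\mathbf f(\mathbf X)=\mathbf X$ and $B=\Sigma$, each output depends on one input, yet $\varepsilon_m^{com}=1$ for all $m<d$.

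## 3. Comparison of the separate and common errors

Let $C(k,m)$ be the least constant such that

$$\varepsilon_m^{com}\le C(k,m)\,\varepsilon_k^{sep} \tag{3.3}$$

for all $d$, $N$ and $B$, and all models satisfying A1 and A2.

**Theorem 1.** *Let $r=(m+1)/(m+1-k)$. Then*

*i) with the same number of inputs,*

$$\frac4{\pi^2}(k+1)^2\le C(k,k)\le(k+1)^2; \tag{3.4}$$

*ii) for every $m\ge k$,*

$$\frac{r^2}{5}\le C(k,m)\le16\pi r^2. \tag{3.5}$$

**Proof.** See Appendices A and B for the upper bounds, and Section 6.1 for the lower bounds. □

Thus, keeping a proportion $\delta\in[1/k,1]$ of extra inputs lowers the worst-case loss from order $k^2$ to order $\delta^{-2}$. Interactions of any order are allowed. Without interactions, the constant for $m=k$ can be found exactly.

**Theorem 2.** *If A1 and A2 hold and the model is additive, then*

$$\varepsilon_k^{com}\le\frac{\varepsilon_k^{sep}}{\sin^2\!\big(\pi/(2k+2)\big)}. \tag{3.6}$$

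*For every $k$, the constant is attained by a linear model with two outputs and $B=\Sigma$.*

**Proof.** See Appendix C, and Section 6.1 for attainment. □

**Remark 2.** Take $\mathbf f=\sum_{j=1}^{k+1}b_jX_j$ with unit vectors $b_j$, unit variances and $B=I$. Then (3.6) gives a unit vector $a$ with $|a^Tb_j|\ge\sin(\pi/(2k+2))$ for all $j$. This is Fejes Tóth's zone conjecture for equal widths, proved in [12].

**Remark 3.** Inequality (3.3) extends to any linear space of square-integrable quantities of interest, such as functional outputs or polynomials of bounded outputs. The tolerance is then a positive definite quadratic form on that space, and maxima become suprema. Indeed, if each of the finitely many sets $u$ failed for some quantity, then (3.3) would fail on the finite-dimensional span of those quantities.

## 4. A ranking with a guarantee in the Loewner ordering

For $p\in[0,1]$, let $\psi(p)=\int_0^{1-p}Q(t)\,dt$, where $Q$ is the quantile function of $g^2$. The function $\psi$ is convex and decreases strictly from $1$ to $0$, so $\psi^{-1}$ is also convex. Define

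$$\mathcal Z_k=\Big\{z\in[0,1]^d:\ \sum_j\psi^{-1}(z_j)\le k\Big\},\qquad M(z)=\sum_v\Big(\max_{j\in v}z_j\Big)D_v. \tag{4.7}$$

The set $\mathcal Z_k$ is convex and compact. The map $M$ is the matrix-valued Lovász extension ([16]) of $u\mapsto\Sigma_u^{tot}$, and it is convex for the Loewner ordering.

**Definition 2.** *Let $z^*$ be any minimizer of the convex function $\lambda_B(M(z))$ over $\mathcal Z_k$. The Loewner GSI of $X_j$ at level $k$ is $GSI_j^{L}=\psi^{-1}(z_j^*)$.*

These indices lie in $[0,1]$ and sum to at most $k$. For $B=\Sigma$, the program is unchanged by invertible linear transformations of the outputs.

**Theorem 3.** *Assume A1 and A2. Then*

*i) $M(z^*)\preceq\varepsilon_k^{sep}B$;*

*ii) for every $m\ge k$, the set $u$ of the $\min(m,d)$ inputs with the largest Loewner GSIs satisfies*

$$R_u\preceq\frac{\varepsilon_k^{sep}}{\psi\big(k/(m+1)\big)}\,B; \tag{4.8}$$

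*iii) there is one ordering of the inputs such that, for all $k$ simultaneously, its first $\min(8k,d)$ inputs satisfy $R_u\preceq15\,\varepsilon_k^{sep}B$.*

**Proof.** See Appendix D. □

The factor $1/\psi$ in (4.8) is below $14.1$ for $m=2k$, below $3.7$ for $m=4k$, and below $1.8$ for $m=10k$. It tends to $1$ as $m/k$ grows. In particular,

$$\varepsilon_{4k}^{com}\le4\,\varepsilon_k^{sep}. \tag{4.9}$$

For example, suppose that 99% of the variance of each linear summary is explained by its own $k$ inputs. Then some $4k$ inputs explain at least 96% of the variance of every linear summary. For $m$ close to $k$, the factor in (4.8) has order $r^3$, so it does not reach the optimal order $r^2$ of Theorem 1.

## 5. Estimation of the ranking and algorithm

Evaluating $M(z)$ requires only $d$ total-effect covariance matrices. Order the inputs so that $z_{j_1}\ge\dots\ge z_{j_d}$. Put $w_0=\emptyset$, $w_i=\{j_1,\dots,j_i\}$ and $\Delta_{j_i}=\Sigma^{tot}_{w_i}-\Sigma^{tot}_{w_{i-1}}$. The matrix $\Delta_j$ is the sum of those $D_v$ for which $j$ is the first element of $v$ in this order. Hence

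$$M(z)=\sum_jz_j\Delta_j,\qquad \sum_jz_j'\Delta_j\preceq M(z')\quad\text{for all }z'\in[0,1]^d. \tag{5.10}$$

We estimate these matrices with the kernel of degree $(2,1)$ of [8], which is the matrix form of Jansen's estimator [17]. We insert the estimates in the stochastic saddle point method of [18].

Assume (A3) that $B$ is known, together with a number $\nu>0$ such that $\mathbb E|B^{-1/2}(\mathbf f-\mathbb E\mathbf f)|^4\le\nu^2$.

**Algorithm 1.** *Replace $\mathbf f$ by $B^{-1/2}\mathbf f$. Start from $z^{(1)}=(1,\dots,1)$ and $W^{(1)}=I/N$. For $t=1,\dots,L$:*

*i) Form $j_i$ and $w_i$ from $z^{(t)}$, and draw two new independent input vectors $\mathbf X,\mathbf X'$.*

*ii) For $i=1,\dots,d$, compute $y_i=\mathbf f(\mathbf X)-\mathbf f(\mathbf X'_{w_i},\mathbf X_{\sim w_i})$ and $K_i=y_iy_i^T/2$. Set $K_0=0$.*

*iii) Set $\widehat\Delta_{j_i}=K_i-K_{i-1}$, $\widehat M_t=\sum_jz^{(t)}_j\widehat\Delta_j$ and $\gamma^{(t)}_j=\mathrm{Tr}(W^{(t)}\widehat\Delta_j)$.*

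*iv) Let $z^{(t+1)}$ be the Euclidean projection of $z^{(t)}-\sqrt{3k/(8dL)}\;\gamma^{(t)}/\nu$ onto $\mathcal Z_k$. Let $W^{(t+1)}$ be the Frobenius projection of $W^{(t)}+\widehat M_t/(2\nu\sqrt L)$ onto $\{W\succeq0:\mathrm{Tr}\,W=1\}$.*

*Finally, rank the inputs by increasing coordinates of $\bar z=L^{-1}\sum_{t=1}^Lz^{(t)}$.*

**Theorem 4.** *Assume A1 and A3. Algorithm 1 uses $L(d+1)$ model runs. For every $m\ge k$, the set $\hat u$ of its first $\min(m,d)$ inputs satisfies*

$$\mathbb E\,\lambda_B(R_{\hat u})\le\frac{\varepsilon_k^{sep}+9\nu\sqrt{kd/L}}{\psi\big(k/(m+1)\big)}. \tag{5.11}$$

**Proof.** See Appendix E. □

The number of outputs enters the cost only through $\nu$. This dependence can matter: for $B=\Sigma$, one has $\nu\ge N$.

## 6. Test functions

### 6.1. Trigonometric functions: the lower bounds

Let $d=m+1$, $s=m+1-k$ and $b=\lfloor r\rfloor$. Split $d$ standard normal inputs into $s$ groups of sizes $b_1,\dots,b_s\ge b$. Group $l$ produces the two outputs

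$$\sum_{i=1}^{b_l}X_{l,i}\begin{bmatrix}\cos(i\pi/b_l)\\ \sin(i\pi/b_l)\end{bmatrix}. \tag{6.12}$$

Take $B=I$. Every set of at most $m$ inputs omits an input whose matrix has eigenvalue $1$, and so $\varepsilon_m^{com}=1$.

Now let $a=(a_1,\dots,a_s)$ with $a_l\in\mathbb R^2$. In group $l$, some coefficient vector has a scalar product with $a_l$ of modulus at most $|a_l|\sin(\pi/(2b))$. Dropping one such input from each group leaves $k$ inputs. Therefore $\varepsilon_k^{sep}\le\sin^2(\pi/(2b))$, and

$$C(k,m)\ge1/\sin^2\big(\pi/(2b)\big).$$

The right-hand side equals $1$ for $b=1$ and $2$ for $b=2$, and it is at least $4b^2/\pi^2$ in general. In each case it exceeds $(b+1)^2/5>r^2/5$. This proves the lower bound in (3.5).

For $m=k$, we have $b=k+1$, $N=2$, and $\Sigma$ is a multiple of $I$. This proves the lower bound in (3.4) and the attainment in Theorem 2.

### 6.2. An additive function on which the matrix norms fail

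**Proposition 1.** *For all $m\ge k\ge3$, there is an additive model with $B=\Sigma=I$ and $\varepsilon_k^{com}\le2/(k-1)$ with the following property. Rank the inputs by a norm of $\Sigma_j$, of $\Sigma_j^{tot}$, or of their square roots, the norm being invariant under relabeling of the outputs. Then the first $m$ inputs explain none of the variance of one of the outputs.*

**Proof.** Let $c=1/(k-1)$. Take $k+m$ standard normal inputs and centered orthonormal functions $h_1,\dots,h_m$ of $X_k$. Define

$$f_0=\sqrt c\,\sum_{j<k}X_j,\qquad f_l=\sqrt{1-2c}\;h_l(X_k)+\sqrt{2c}\,X_{k+l},\quad l=1,\dots,m. \tag{6.13}$$

Then $\Sigma=I$ and $R_{\{1,\dots,k\}}\preceq2cI$. For $j\neq k$, the matrix $\Sigma_j=\Sigma_j^{tot}$ has a single nonzero entry, which lies on the diagonal. It equals $c$ for $j<k$ and $2c$ for $j>k$. Hence at least $m$ inputs are ranked strictly above all the inputs of $f_0$. □

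Proposition 1 covers the three types of GSIs of [8], for every $p$. None of them satisfies a guarantee like (4.9), with any constants in place of the two fours.

## 7. Conclusion

With independent inputs and a quadratic tolerance, a multivariate response can be reduced as well as its hardest linear summary, up to absolute factors in the number of inputs and in the error. The Loewner ordering can therefore guide factor fixing even when the matrices of the individual inputs are not comparable. The inputs must be scored jointly, for instance by Definition 2, since changing the matrix norm does not suffice.

We have not determined whether the constant in (3.6) remains valid with interactions. The sets in Theorems 1 and 2 come from non-convex maximizations, and we give no efficient algorithm for them. Dependent inputs and non-quadratic tolerances are not treated here.

## Appendix A. Proof of the upper bound in Theorem 1 i)

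In all appendices we replace $\mathbf f$ by $B^{-1/2}\mathbf f$, so that $B=I$.

Let $n=k+1$, and suppose that $\varepsilon_k^{com}>n^2\varepsilon_k^{sep}$. After multiplying $\mathbf f$ by a constant, we have

$$n^2\varepsilon_k^{sep}<1<\varepsilon_k^{com}. \tag{A.1}$$

Let $\mathcal H$ be the finite-dimensional span of the components of all $\mathbf f_v$, $v\ne\emptyset$, with the $L^2$ norm $\|\cdot\|$. The maps $P_w=\mathbb E[\,\cdot\mid\mathbf X_w]$ are orthogonal projections of $\mathcal H$, and $P_wP_u=P_{w\cap u}$. Define $T:\mathbb R^N\to\mathcal H$ by $Ta=a^T(\mathbf f-\mathbb E\mathbf f)$. Then $R_u=T^*(I-P_u)T$.

Bang [11] maximizes a quadratic function over sign patterns. We replace sign patterns by the set

$$\Xi=\{\xi\in\mathcal H:\ |T^*P_w\xi|\le\min(|w|,n)\ \text{ for all }w\subseteq\{1,\dots,d\}\},$$

and we maximize $\Psi(\xi)=|T^*\xi|^2-\|\xi\|^2$. The set $\Xi$ is closed and contains $0$, and $\Psi(\xi)\le n^2-\|\xi\|^2$ on it. So a maximizer $\xi$ exists.

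Put $a=T^*\xi$, so that $|a|\le n$. By (A.1), there is a set $u$ with $|u|\le k$ such that $y=(I-P_u)Ta$ has $\|y\|<1$. Also by (A.1), $\Lambda=\lambda_{\max}(R_u)>1$.

On $\mathcal H'=(I-P_u)\mathcal H$, the operator $T^*$ has norm $\sqrt\Lambda$, attained at a unit vector $h$. Since $\|y/\Lambda\|<\Lambda^{-1/2}$, the equation $\|y/\Lambda+\tau h\|^2=1/\Lambda$ has one positive and one negative root. Let $\tau$ be the centered random variable supported on these two roots. Taking expectations in the equation gives

$$\mathbb E\tau^2=1/\Lambda-\|y\|^2/\Lambda^2 .$$

Set $\eta=y/\Lambda+\tau h\in\mathcal H'$ and $\xi'=P_u\xi+\eta$.

We check that $\xi'\in\Xi$. If $w\subseteq u$, then $P_w\xi'=P_w\xi$. If $w\not\subseteq u$, note that $P_w\eta\in\mathcal H'$ and $\|P_w\eta\|\le\Lambda^{-1/2}$. Hence

$$|T^*P_w\xi'|\le|T^*P_{w\cap u}\xi|+1\le|w\cap u|+1\le\min(|w|,n).$$

Let $\zeta=(I-P_u)\xi$. Since $\xi'=\xi+\eta-\zeta$ and $\eta-\zeta\in\mathcal H'$,

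$$\Psi(\xi')-\Psi(\xi)=2\langle y,\eta\rangle+|T^*(\eta-\zeta)|^2-\frac1\Lambda+\big(\|\zeta\|^2-2\langle y,\zeta\rangle\big).$$

The first term has mean $2\|y\|^2/\Lambda$. The second has mean at least $\Lambda\,\mathbb E\tau^2=1-\|y\|^2/\Lambda$. The last bracket is at least $-\|y\|^2$. Therefore

$$\mathbb E\Psi(\xi')-\Psi(\xi)\ge(1-1/\Lambda)(1-\|y\|^2)>0,$$

which contradicts the maximality of $\xi$. □

## Appendix B. Proof of the upper bound in Theorem 1 ii)

**Lemma 1.** *Let $|a|=1$ and $W\succeq0$. Let $G\sim\mathcal N(0,W)$ be independent of $g$, and put $Z=a+G/g$. For every positive definite matrix $Y$,*

$$\mathbb E\log(Z^TYZ)\ge\log\big(a^TYa+\mathrm{Tr}(YW)\big),\qquad \mathbb E\log|Z|^2\le\sqrt{2\pi\,\mathrm{Tr}\,W}.$$

**Proof.** For a vector $b$, the variable $b^TZ$ is Cauchy with location $b^Ta$ and scale $\sqrt{b^TWb}$. The Poisson integral of $\log|\cdot|$ on the half-plane gives

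$$\mathbb E\log(b^TZ)^2=\log\big(b^T(aa^T+W)b\big).$$

Write $Y=\sum_lb_lb_l^T$ and $\rho=a^TYa+\mathrm{Tr}(YW)$. The weights $\omega_l=b_l^T(aa^T+W)b_l/\rho$ sum to one. By concavity,

$$\log(Z^TYZ)\ge\sum_{l:\,\omega_l>0}\omega_l\log\frac{(b_l^TZ)^2}{\omega_l},$$

and the right-hand side has mean $\log\rho$.

For the second inequality, Jensen's inequality conditionally on $g$ gives

$$\mathbb E\log|Z|^2\le\mathbb E\log\Big(1+\frac{\mathrm{Tr}\,W}{g^2}\Big)\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}\log\Big(1+\frac{\mathrm{Tr}\,W}{x^2}\Big)dx=\sqrt{2\pi\,\mathrm{Tr}\,W}.\qquad\square$$

Let $n=m+1$, $s=n-k$ and $\mu=4\pi n^2/s$. We may assume $d\ge n$, since otherwise $\varepsilon_m^{com}=0$. Both errors are continuous functions of the matrices $D_v$ through (2.1). We may therefore assume that every $D_v$ is positive definite.

Consider a partition of the inputs into nonempty groups $J_1,\dots,J_n$, and shares $\alpha_{vj}\ge0$ with $\sum_{j\in v}\alpha_{vj}=1$ for each $v$. Put

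$$A_j=\sum_{v\ni j}\alpha_{vj}D_v\succ0,\qquad Y_i=\sum_{j\in J_i}A_j .$$

By (2.1), for every set $w$,

$$\sum_{i:\,J_i\cap w=\emptyset}Y_i\preceq\sum_{j\notin w}A_j\preceq R_w. \tag{B.1}$$

Over all partitions, shares, unit vectors $a$ and matrices $W\succeq0$, maximize

$$\Phi=\sum_{i=1}^n\log\rho_i-\mu\,\mathrm{Tr}\,W,\qquad\text{where }\rho_i=a^TY_ia+\mathrm{Tr}(Y_iW).$$

The maximum exists because $\Phi$ is continuous and tends uniformly to $-\infty$ as $\mathrm{Tr}\,W\to\infty$. Fix a maximizer and let $\rho_*=\min_i\rho_i$. Call a group *heavy* if $\rho_i>2\rho_*$, and *light* otherwise. Let $u$ be the union of the heavy groups.

*Step 1: heavy groups are single inputs.* Suppose that a heavy group $J_i$ has at least two inputs. One of them contributes an amount $t\in(0,\rho_i/2]$ to $\rho_i$. Move it to a group of value $\rho_*$. The product of the two values increases by $t(\rho_i-\rho_*-t)>0$, a contradiction. At least one group is light, so $|u|\le n-1=m$.

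*Step 2: light groups carry all of $R_u$.* Suppose that $v\not\subseteq u$ and $\alpha_{vj}>0$ for some $j\in v\cap u$. Transfer a small part of this share to an input in $v\setminus u$. This moves a positive amount from a larger $\rho_i$ to a smaller one, and so increases $\Phi$. Hence no such share exists, and

$$R_u=\sum_{i\text{ light}}Y_i. \tag{B.2}$$

*Step 3: optimality in $W$.* Differentiating $\Phi$ along $W+tbb^T$ for $t\ge0$, and along $(1+t)W$, gives

$$\sum_i\frac{Y_i}{\rho_i}\preceq\mu I,\qquad\sum_i\frac{\mathrm{Tr}(Y_iW)}{\rho_i}=\mu\,\mathrm{Tr}\,W. \tag{B.3}$$

With (B.2), the first relation yields

$$R_u\preceq2\rho_*\mu I. \tag{B.4}$$

*Step 4: $W$ is small.* Take $Z$ as in Lemma 1, and note that $Z\ne0$ almost surely. With the same partition and shares, the pair $(Z/|Z|,0)$ is a competitor of $(a,W)$. Thus

$$\sum_i\log(Z^TY_iZ)-n\log|Z|^2\le\sum_i\log\rho_i-\mu\,\mathrm{Tr}\,W .$$

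Taking expectations and using Lemma 1, we get $\mu\,\mathrm{Tr}\,W\le n\sqrt{2\pi\,\mathrm{Tr}\,W}$. Hence

$$\mu\,\mathrm{Tr}\,W\le2\pi n^2/\mu=s/2. \tag{B.5}$$

*Step 5: $\rho_*$ is small.* Choose $w$ with $|w|\le k$ and $a^TR_wa\le\varepsilon_k^{sep}$. At least $s$ groups are disjoint from $w$. By (B.1), (B.3) and (B.5),

$$s\le\sum_{i:\,J_i\cap w=\emptyset}\frac{a^TY_ia+\mathrm{Tr}(Y_iW)}{\rho_i}\le\frac{\varepsilon_k^{sep}}{\rho_*}+\frac s2 .$$

So $\rho_*\le2\varepsilon_k^{sep}/s$, and (B.4) gives $R_u\preceq16\pi(n/s)^2\varepsilon_k^{sep}I$. □

## Appendix C. Proof of Theorem 2

As in [13; 14], we maximize a product on the sphere and compare it with a Chebyshev-type polynomial on a great circle. Here the factors are quadratic forms, and they are chosen by the maximization itself.

Let $n=k+1$ and $D_j=D_{\{j\}}$. As before, we may assume that $d\ge n$ and that all $D_j$ are positive definite. Maximize

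$$\Pi(u,a)=a^TR_ua\prod_{j\in u}a^TD_ja$$

over $|u|=k$ and $|a|=1$. Let $(u,a)$ attain the maximum $\Pi^*>0$, and put $x_j=a^TD_ja$.

Suppose that $i\in u$, $j\notin u$ and $x_i<x_j$. Let $y=\sum_{l\notin u\cup\{j\}}x_l$. Exchanging $i$ and $j$ replaces the factor $x_i(x_j+y)$ by $x_j(x_i+y)$, which is not smaller. We may thus assume that $u$ indexes the $k$ largest $x_j$, so that

$$a^TR_ua\le\varepsilon_k^{sep}.$$

Let $\Lambda=\lambda_{\max}(R_u)\ge\varepsilon_k^{com}$, with unit eigenvector $b$. It remains to prove that $a^TR_ua\ge\Lambda\sin^2(\pi/(2n))$.

Suppose not. Then $a\ne\pm b$. Choose a unit vector $b'\perp b$ such that the circle $c(\theta)=b\cos\theta+b'\sin\theta$ passes through $a$ at some $\theta^*\in(0,\pi)$. Define

$$q(\theta)=\frac{c(\theta)^TR_uc(\theta)}{\Lambda},\qquad V(\theta)=\frac{\Lambda}{\Pi^*}\prod_{j\in u}c(\theta)^TD_jc(\theta).$$

Then $V\ge0$ and $qV\le1$, with $qV=1$ at $\theta^*$. Also $q(0)=q(\pi)=1$ and $0<q(\theta^*)<\sin^2(\pi/(2n))$.

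Let $H$ be the polynomial of degree $n-1$ with $H(\sin^2t)=\sin^2(nt)/\sin^2t$. Then $F=H(q)-V$ is a trigonometric polynomial of degree at most $n-1$ in $2\theta$. By continuity, there are points $0=\theta_1<\dots<\theta_{2n}<\pi$ with $\theta_{n+1}=\theta^*$ and

$$q(\theta_i)=\sin^2\frac{(n+1-i)\pi}{2n}\qquad\text{for }i\ne n+1 .$$

The signs of $F$ at these points alternate:

- if $n+1-i$ is odd, then $H(q)=1/q$ and $F(\theta_i)\ge0$;
- if $n+1-i$ is even and nonzero, then $H(q)=0$ and $F(\theta_i)\le0$;
- at $\theta^*$, we have $H(q)<1/q=V$, so $F(\theta_{n+1})<0$.

On the other hand, $e^{2\mathrm i(n-1)\theta}F(\theta)$ is a polynomial of degree at most $2n-2$ in $e^{2\mathrm i\theta}$. Its divided difference at $2n$ distinct points vanishes, which reads

$$\sum_{i=1}^{2n}\frac{F(\theta_i)}{\prod_{l\ne i}\sin(\theta_i-\theta_l)}=0 .$$

The denominators alternate in sign. So all nonzero terms have the same sign, and the term $i=n+1$ is nonzero. This is a contradiction. □

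## Appendix D. Proof of Theorem 3

For Point i), note that $\mathbb E[g^2\mathbf 1_{\mathcal A}]\ge\psi(p)$ whenever $\mathbb P(\mathcal A)\ge1-p$, since the least value is obtained on the event where $g^2$ is smallest. Let $G\sim\mathcal N(0,W)$ with $W\succeq0$ and $\mathrm{Tr}\,W=1$. Writing $D\succeq0$ as a sum of rank-one matrices, we obtain

$$\mathbb E[G^TDG\,\mathbf 1_{\mathcal A}]\ge\psi(p)\,\mathrm{Tr}(DW)\qquad\text{if }\mathbb P(\mathcal A)\ge1-p. \tag{D.1}$$

Let $u(G)$ minimize $G^TR_uG$ over $|u|\le k$, with ties broken in a fixed order. Following [9], consider the selection probabilities $p_j=\mathbb P(j\in u(G))$. They sum to at most $k$, so $z=(\psi(p_j))_j$ belongs to $\mathcal Z_k$. For each $j\in v$, the event $\{v\not\subseteq u(G)\}$ has probability at least $1-p_j$. By (2.1) and (D.1),

$$\varepsilon_k^{sep}\ge\mathbb E[G^TR_{u(G)}G]\ge\sum_v\Big(\max_{j\in v}z_j\Big)\mathrm{Tr}(D_vW)=\mathrm{Tr}(M(z)W).$$

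The function $\mathrm{Tr}(M(z)W)$ is continuous, convex in $z$ and linear in $W$, and both variables range over compact convex sets. The minimax theorem ([19]) gives

$$\min_z\max_W\mathrm{Tr}(M(z)W)=\max_W\min_z\mathrm{Tr}(M(z)W)\le\varepsilon_k^{sep}.$$

The left-hand side is $\lambda_{\max}(M(z^*))$, which proves Point i).

For Point ii), let $z\in\mathcal Z_k$, and let $u$ index its $\min(m,d)$ smallest coordinates. For $j\notin u$, we have $(m+1)\psi^{-1}(z_j)\le k$, that is, $z_j\ge\psi(k/(m+1))$. Every $v\not\subseteq u$ contains such a $j$. Hence

$$\psi\big(k/(m+1)\big)R_u\preceq M(z). \tag{D.2}$$

Taking $z=z^*$ proves Point ii).

For Point iii), Point ii) provides sets $u_i$, $i\ge0$, with $|u_i|\le2^{i+1}$ and $R_{u_i}\preceq15\,\varepsilon_{2^i}^{sep}I$. List the inputs of $u_0$, then the new inputs of $u_1$, and so on. Given $k$, choose $i$ with $k\le2^i<2k$. The set $u_i$ lies within the first $2^{i+2}<8k$ positions. The claim follows because $\varepsilon_{2^i}^{sep}\le\varepsilon_k^{sep}$ and $R_u$ decreases as $u$ grows. □

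## Appendix E. Proof of Theorem 4

Conditionally on the earlier iterations, $\mathbb EK_i=\Sigma_{w_i}^{tot}$. Thus $\widehat\Delta_j$ is unbiased for $\Delta_j$, and $\widehat M_t$ is unbiased for $M(z^{(t)})$.

By Minkowski's inequality, $\mathbb E\|K_i\|_F^2=\mathbb E|y_i|^4/4\le4\nu^2$. Summation by parts writes $\widehat M_t$ as a combination of the $K_i$ with nonnegative coefficients of sum at most one. Each $\gamma_j^{(t)}$ is a difference of two numbers of the form $\mathrm{Tr}(W^{(t)}K_i)\in[0,\|K_i\|_F]$. Therefore

$$\mathbb E\|\widehat M_t\|_F^2\le4\nu^2,\qquad\mathbb E|\gamma^{(t)}|^2\le8d\nu^2. \tag{E.1}$$

Suppose that $x_{t+1}$ is the projection of $x_t-\eta h_t$ onto a closed convex set containing $x$. Expanding $|x_t-\eta h_t-x|^2\ge|x_{t+1}-x|^2$ and summing gives

$$\sum_t\langle h_t,x_t-x\rangle\le\frac{|x_1-x|^2}{2\eta}+\frac\eta2\sum_t|h_t|^2. \tag{E.2}$$

We first apply (E.2) to the iterates $z^{(t)}$. By the Cauchy–Schwarz inequality, $1-\psi(p)\le\sqrt{3p}$, so $|z^{(1)}-z^*|^2\le3k$. We have $\langle\gamma^{(t)},z^{(t)}\rangle=\mathrm{Tr}(W^{(t)}\widehat M_t)$. By (5.10) and Theorem 3 i), $\mathbb E\langle\gamma^{(t)},z^*\rangle\le\varepsilon_k^{sep}$. With (E.1), this gives

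$$\mathbb E\sum_t\mathrm{Tr}(W^{(t)}\widehat M_t)\le L\varepsilon_k^{sep}+\nu\sqrt{24kdL}.$$

Next, we apply (E.2) to the iterates $W^{(t)}$. Since $\|W-I/N\|_F\le1$ for every feasible $W$,

$$\mathbb E\,\lambda_{\max}\Big(\sum_t\widehat M_t\Big)\le\mathbb E\sum_t\mathrm{Tr}(W^{(t)}\widehat M_t)+2\nu\sqrt L .$$

Finally, the matrices $\widehat M_t-M(z^{(t)})$ are martingale differences. By (E.1), their sum has expected Frobenius norm at most $2\nu\sqrt L$. Since $M(\bar z)\preceq L^{-1}\sum_tM(z^{(t)})$, we obtain

$$\mathbb E\,\lambda_{\max}(M(\bar z))\le\varepsilon_k^{sep}+\frac{\nu(\sqrt{24kd}+4)}{\sqrt L}\le\varepsilon_k^{sep}+9\nu\sqrt{kd/L}.$$

Applying (D.2) to $\bar z\in\mathcal Z_k$ proves (5.11). □
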